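# A Direct Proof of Duality in Convex Optimal Control Problems with Second Order Discrete and Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mahmudov's duality theorem for the Mayer problem with a convex second order differential inclusion. One application of the product rule splits the cost into three terms. The dual functional is obtained by minimizing these terms separately, and the Euler–Lagrange and transversality conditions say that the trajectory attains each minimum. The same splitting, together with the Hahn–Banach theorem, gives the discrete duality results without infimal convolution. An example shows that in continuous time the existence of adjoint functions cannot be dropped from the hypotheses. We prove their existence, in a slightly larger class, when the inclusion hides no state constraint near the optimal trajectory.

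**AMS Subject Classifications:** 34A60, 49N15, 49K21, 90C46.

## 1. Introduction

In convex optimal control the adjoint variables play two roles: they certify the optimality of a trajectory, and they solve a maximization problem of their own. For first order problems of Bolza this theory is due to Rockafellar [10–12]. The paper of Mahmudov [5] constructs dual problems for second order discrete inclusions (DSIs) and differential inclusions (DFIs). Its main result, [5, Theorem 5.2], says that the primal and dual values of the continuous problem coincide, and that the dual solutions are the functions satisfying the Euler–Lagrange inclusion and the transversality conditions. Related second order and higher order problems are treated in [6–8].

The proof in [5] first obtains weak duality by a chain of estimates and two integrations by parts. It then goes through the estimates again, using the Hamiltonian and a result from [4], to obtain equality. Sufficiency of the optimality conditions is proved separately, and no argument is written out for the "only if" assertion. The papers [6,7] use a similar scheme. The closest general argument is Rockafellar's [10], which adds Fenchel inequalities and integrates by parts; see also [9, Theorem 4.1]. Applying that theory here requires a reduction to first order, a computation of the dual Lagrangian, and closedness and measurability assumptions that [5] does not make.

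In the present paper, sufficiency, equality of the values and both directions of the duality relation are read off from one pair of formulas. Only the definitions and the product rule are used. The underlying principle is not new: it is Rockafellar's mechanism, arranged as in Krotov's method [2,3] of adding a total derivative and minimizing pointwise (see also [1]). The simplification is that no reduction, conjugate calculus or auxiliary theorem is needed.

The statement of [5, Theorem 5.2] needs one comment. It assumes the conditions of "Theorem 4.1", evidently a misprint for Theorem 5.1 of that paper. Those conditions are convexity of the data and the existence of adjoint functions, and the proof in [5] uses such functions. We prove the whole theorem under these hypotheses. If the phrase is read as requiring convexity alone, the statement is false, as Example 4.1 shows.

The material is arranged as follows.

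In *Section 2* we fix the notation and state the problems.

In *Section 3* we prove the duality results for DSIs.

*Section 4* contains the proof of the main theorem. It depends only on the definitions in Section 2.

In *Section 5*, which is a supplement, we derive the existence of adjoint functions from assumptions on the inclusion.

## 2. Needed Facts and Statement of the Problems

We use the notation of [4,5]. For a set $A$, a proper function $\varphi$ and a set-valued mapping $G:\mathbb R^{2n}\rightrightarrows\mathbb R^n$, put

$$W_A(a^*)=\sup_{a\in A}\langle a,a^*\rangle,\qquad \varphi^*(b^*)=\sup_b\{\langle b,b^*\rangle-\varphi(b)\},$$

$$M_G(x^*,y^*,z^*)=\inf_{w\in\operatorname{gph}G}\langle (x^*,y^*,-z^*),w\rangle .$$

The values of $G$ may be empty. The argmaximum set $G_A(x,y;z^*)$ consists of the maximizers of $\langle\cdot,z^*\rangle$ on $G(x,y)$.

For convex $A$ and $w\in A$, the cone $K_A^*(w)$ is dual to the cone of tangent directions, which is generated by $A-w$. Thus, by definition,

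$$\begin{aligned}w^*\in K_A^*(w)&\iff w\text{ minimizes }\langle w^*,\cdot\rangle\text{ on }A,\\ b^*\in\partial\varphi(b)&\iff b\text{ minimizes }\varphi-\langle b^*,\cdot\rangle .\end{aligned}\tag{1}$$

The locally adjoint mapping is

$$G^*(z^*;w)=\{(x^*,y^*):(x^*,y^*,-z^*)\in K^*_{\operatorname{gph}G}(w)\}.$$

Throughout, $Q_0,Q_1\subset\mathbb R^n$ and $\Gamma(t)=\operatorname{gph}F(\cdot,t)\subset\mathbb R^{3n}$ are nonempty convex sets, and $Q=Q_0\times Q_1$. The sets need not be closed.

An *arc* is a function $x:[0,1]\to\mathbb R^n$ such that $x$ and $x'$ are absolutely continuous. For an arc we write $X=(x,x')$ and $Z=(x,x',x'')$. Given a convex function $\varphi:\mathbb R^{2n}\to\mathbb R$, the continuous problem is

$$(P_C)\qquad \text{minimize } J(x)=\varphi(X(1))\quad\text{subject to}\quad x''(t)\in F(x(t),x'(t),t)\ \text{a.e.},\quad X(0)\in Q .$$

For a sequence $x=(x_0,\dots,x_N)$ we write $X_t=(x_t,x_{t+1})$ and $Z_t=(x_t,x_{t+1},x_{t+2})$. In the discrete problem $\varphi$ may be any proper convex function:

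$$(P_D)\qquad \text{minimize } J(x)=\varphi(X_{N-1})\quad\text{subject to}\quad x_{t+2}\in F(x_t,x_{t+1},t)\ \ (0\le t\le N-2),\quad X_0\in Q .$$

In either problem, $\alpha$ denotes the optimal value and $\alpha^*$ the value of the dual problem.

The following lemma is the standard perturbation argument of conjugate duality [13]. It is used only in Sections 3 and 5.

**Lemma 2.1** Let $f:E\to(-\infty,+\infty]$ be a convex function on a real vector space, let $L\subset E$ be a subspace, and put $V(e)=\inf_{l\in L}f(l+e)$. Suppose that $V(0)$ is finite, and that whenever $V(e)<+\infty$ there is $s>0$ with $V(-se)<+\infty$. Then there is a linear functional $\ell$ on $E$ that vanishes on $L$ and satisfies $V(0)+\ell\le V\le f$.

*Proof.* The function $V$ is convex. By hypothesis the convex cone
$$E_0=\{e:V(se)<+\infty\text{ for some }s>0\}$$
is a subspace. On $E_0$ put $\sigma(e)=\inf_{s>0}(V(se)-V(0))/s<+\infty$. This function is positively homogeneous. It is subadditive because $\frac{ss'}{s+s'}(e+e')$ is a convex combination of $se$ and $s'e'$. It is finite because $0=\sigma(0)\le\sigma(e)+\sigma(-e)$.

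The Hahn–Banach theorem gives a linear $\ell\le\sigma$ on $E_0$, which we extend linearly to $E$. Since $V=+\infty$ outside $E_0$, we have $\ell\le V-V(0)$ everywhere. On $L$ the right side is zero, so $\ell$ vanishes there. □

## 3. Duality for Second Order DSIs

The dual problem $(P_D^*)$ of [5] is to maximize

$$J^*=-\varphi^*(\mu^*_{N-1}-x^*_{N-1},-x^*_N)+\sum_{t=0}^{N-2}M_{F(\cdot,t)}(x_t^*-\mu_t^*,\mu^*_{t+1},x^*_{t+2})-W_{Q_0}(x_0^*-\mu_0^*)-W_{Q_1}(x_1^*)$$

over all families $x_0^*,\dots,x_N^*,\mu_0^*,\dots,\mu^*_{N-1}$. Put

$$p_t=(\mu_t^*-x_t^*,\,-x^*_{t+1}),\qquad q_t=(x_t^*-\mu_t^*,\,\mu^*_{t+1},\,-x^*_{t+2}).$$

In this notation the Euler–Lagrange and transversality conditions of [5] along a trajectory $\tilde x$ are

$$q_t\in K^*_{\Gamma(t)}(\tilde Z_t)\ \ (0\le t\le N-2),\qquad p_0\in K_Q^*(\tilde X_0),\qquad p_{N-1}\in\partial\varphi(\tilde X_{N-1}).\tag{2}$$

Let $Tx=(X_0,Z_0,\dots,Z_{N-2},X_{N-1})$ and $C=Q\times\Gamma(0)\times\dots\times\Gamma(N-2)\times\operatorname{dom}\varphi$.

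**Definition 3.1** The problem $(P_D)$ is *nondegenerate* if $T\bar x\in\operatorname{ri}C$ for some sequence $\bar x$.

This is case (i) of [5, Definition 2.4]. Case (ii) asks for interior points of all the sets but one. It implies case (i), because the exceptional group of coordinates can be moved slightly into the relative interior of its set without destroying the other, open, conditions.

**Theorem 3.1** (cf. [5, Theorems 3.2 and 3.3]) We always have $\alpha^*\le\alpha$. If $(P_D)$ is nondegenerate, then $\alpha^*=\alpha$, and $(P_D^*)$ has a solution when $\alpha>-\infty$. If moreover $\tilde x$ solves $(P_D)$, the solutions of $(P_D^*)$ are exactly the families satisfying (2).

*Proof.* For every sequence $x$ we have $\langle p_{t+1},X_{t+1}\rangle-\langle p_t,X_t\rangle=\langle q_t,Z_t\rangle$. Summing gives

$$\langle p_{N-1},X_{N-1}\rangle-\langle p_0,X_0\rangle-\sum_t\langle q_t,Z_t\rangle=0.\tag{3}$$

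By (3) and the definitions of $W$, $M$ and $\varphi^*$,

$$\begin{aligned}J(x)&=\langle p_0,X_0\rangle+\sum_t\langle q_t,Z_t\rangle+\big[\varphi(X_{N-1})-\langle p_{N-1},X_{N-1}\rangle\big],\\ J^*&=\inf_Q\langle p_0,\cdot\rangle+\sum_t\inf_{\Gamma(t)}\langle q_t,\cdot\rangle+\inf\big[\varphi-\langle p_{N-1},\cdot\rangle\big].\end{aligned}$$

Hence $J^*\le J(x)$ for feasible $x$, and by (1) equality holds exactly when (2) holds along $x$. It remains to find a family with $J^*\ge\alpha$ when the problem is nondegenerate and $\alpha$ is finite.

For $e=(a,w_0,\dots,w_{N-2},b)$ put $f(e)=\varphi(b)$ on $C$ and $f(e)=+\infty$ elsewhere. Let $L$ be the range of $T$, so that $V(0)=\alpha$. If $V(e)<+\infty$, then $c=Tx+e\in C$ for some $x$. For small $s>0$ the point $T\bar x+s(T\bar x-c)$ lies in $C$ and in $L-se$, so $V(-se)<+\infty$. Lemma 2.1 gives a functional

$$\ell(e)=\langle\lambda,b\rangle-\langle\nu,a\rangle-\sum_t\langle(\xi_t,\eta_t,-\zeta_t),w_t\rangle$$

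with $\ell\circ T=0$ and $f-\ell\ge\alpha$. Set $\mu_0^*=0$, $(x_0^*,x_1^*)=-\nu$, $\mu^*_{t+1}=\eta_t$ and $x^*_{t+2}=\zeta_t$. Then $p_0=\nu$, and subtracting (3) from $\ell(Tx)=0$ leaves

$$\langle\lambda-p_{N-1},(x_{N-1},x_N)\rangle=\sum_{t=0}^{N-2}\langle\xi_t-x_t^*+\mu_t^*,x_t\rangle .$$

Since $x_0,\dots,x_N$ are arbitrary, $\lambda=p_{N-1}$ and $(\xi_t,\eta_t,-\zeta_t)=q_t$. Therefore $J^*=\inf_C(f-\ell)\ge\alpha$. □

**Remark 3.1** It is also asserted in [5, Theorem 3.2] that solvability of the dual problem implies solvability of the primal one. This cannot be retained. Take $n=1$, $F\equiv Q_0=Q_1=\mathbb R$ and $\varphi(x,y)=\exp y$. The zero family attains $\alpha^*=0$, while $\alpha=0$ is not attained.

## 4. The Duality Theorem for Convex DFIs

A *dual pair* $(x^*,v^*)$ consists of an absolutely continuous function $x^*$ and a summable function $v^*$ such that $v^*+x^{*\prime}$ agrees a.e. with an absolutely continuous function $\psi$. We call the pair *regular* if $v^*$ and $x^{*\prime}$ are each absolutely continuous. The regular pairs are those of [5], and for them $\psi'=x^{*\prime\prime}+v^{*\prime}$.

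The dual problem $(P_C^*)$ is to maximize, over regular pairs,

$$J^*(x^*,v^*)=-\varphi^*(\psi(1),-x^*(1))+\int_0^1M_{F(\cdot,t)}(\psi',v^*,x^*)\,dt-W_{Q_0}(-\psi(0))-W_{Q_1}(x^*(0)).$$

Since $F$ is not assumed measurable in $t$, we give the integral the value $-\infty$ when the integrand is not summable. If a feasible arc exists, the integrand has the summable majorant $\langle q,Z\rangle$ of (5) below. The convention then agrees with the Lebesgue integral for every measurable integrand.

The optimality conditions of [5] along a feasible arc $\tilde x$ are:

(a) $(\psi'(t),v^*(t))\in F^*(x^*(t);\tilde Z(t),t)$ a.e.;

(b) $\tilde x''(t)\in F_A(\tilde x(t),\tilde x'(t);x^*(t),t)$ a.e.;

(c) $(\psi(0),-x^*(0))\in K^*_{Q_0}(\tilde x(0))\times K^*_{Q_1}(\tilde x'(0))$;

(d) $(\psi(1),-x^*(1))\in\partial\varphi(\tilde x(1),\tilde x'(1))$.

By (1), condition (a) says that $\tilde Z(t)$ minimizes $\langle(\psi',v^*,-x^*),\cdot\rangle$ on $\Gamma(t)$. Varying only the third component shows that (a) implies (b).

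**Theorem 4.1** ([5, Theorems 5.1 and 5.2]) Let $\tilde x$ be a feasible arc of $(P_C)$.

(i) Every dual pair satisfies $J^*(x^*,v^*)\le J(\tilde x)$, with equality if and only if (a)–(d) hold.

(ii) Suppose that some regular pair satisfies (a)–(d). Then $\tilde x$ is optimal, the values of $(P_C)$ and $(P_C^*)$ are equal, and a regular pair solves $(P_C^*)$ if and only if it satisfies (a)–(d).

*Proof.* Put $p=(\psi,-x^*)$ and $q=(\psi',v^*,-x^*)$. For every arc the product rule gives

$$\frac d{dt}\langle p,X\rangle=\langle\psi',x\rangle+\langle\psi-x^{*\prime},x'\rangle-\langle x^*,x''\rangle=\langle q,Z\rangle\quad\text{a.e.}\tag{4}$$

Integrating (4) gives the first of the following formulas. The second is the definition of $J^*$:

$$\begin{aligned}J(\tilde x)&=\langle p(0),\tilde X(0)\rangle+\int_0^1\langle q(t),\tilde Z(t)\rangle\,dt+\big[\varphi(\tilde X(1))-\langle p(1),\tilde X(1)\rangle\big],\\ J^*(x^*,v^*)&=\inf_Q\langle p(0),\cdot\rangle+\int_0^1\inf_{\Gamma(t)}\langle q(t),\cdot\rangle\,dt+\inf\big[\varphi-\langle p(1),\cdot\rangle\big].\end{aligned}\tag{5}$$

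Each term of the second line is at most the term above it. The sums are equal exactly when the three infima are attained at $\tilde X(0)$, at $\tilde Z(t)$ for almost every $t$, and at $\tilde X(1)$. By (1), these are the conditions (c), (a)–(b) and (d). This proves (i).

By (i), $J^*(x^*,v^*)\le\alpha^*\le\alpha\le J(\tilde x)$ for every regular pair. For the pair given in (ii) the two ends are equal, so $\alpha^*=\alpha=J(\tilde x)$. A regular pair is therefore optimal exactly when $J^*=J(\tilde x)$, which by (i) means (a)–(d). □

**Remark 4.1** The same proof gives (ii) with all dual pairs in place of the regular ones. By (i), the hypothesis of (ii) is also necessary for an optimal arc $\tilde x$ and a dual solution to have equal values. It does not follow from convexity, as we now show.

**Example 4.1** Let $n=1$, $Q_0=Q_1=\mathbb R$, $\varphi(x,y)=|y|$ and $\Gamma(t)=\{(x,y,z):y\ge1\}$. An arc is feasible when $x'\ge1$ on $[0,1]$. Thus $\tilde x(t)=t$ is optimal and $\alpha=1$.

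Suppose that $J^*(x^*,v^*)>-\infty$. Since $x$ and $z$ are free in $\Gamma(t)$, we have $\psi'=0$ and $x^*=0$. Since $\varphi$ does not depend on $x$, we have $\psi(1)=0$. Hence $\psi=0$ and $v^*=0$.

The zero pair is therefore the dual solution, and $\alpha^*=\inf\varphi=0<\alpha$. It violates (d), because $\partial\varphi(1,1)=\{(0,1)\}$. So under convexity alone, both the equality of values and the "only if" assertion fail. This happens although the data are polyhedral and the arc $x(t)=2t$ satisfies all constraints strictly. The cause is the hidden state constraint, which in general calls for adjoint functions with jumps [12].

## 5. Existence of Adjoint Functions

The next result is of the type proved for problems of Bolza in [11]. The device of interpolating finitely many selections and solving a differential equation comes from that theory; compare the proof of [9, Theorem 3.1].

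**Theorem 5.1** Let $\tilde x$ solve $(P_C)$, and assume the following.

(H1) There are measurable functions $\gamma_1,\gamma_2,\dots$ whose values form a dense subset of $\Gamma(t)$ for almost every $t$.

(H2) There is $r>0$ such that $t\mapsto F(\tilde X(t)+c,t)$ has a summable selection for each $c\in\mathbb R^{2n}$ with $|c|\le r$.

Then some dual pair satisfies (a)–(d). Consequently the maximum of $J^*$ over all dual pairs equals $\alpha$, and the maximizers are exactly the pairs satisfying (a)–(d).

*Proof.* Let $E$ be the space of triples $e=(a,w,b)$ with $a,b\in\mathbb R^{2n}$ and $w=(u,z)\in L_\infty^{2n}\times L_1^n$. Put $f(e)=\varphi(b)$ if $a\in Q$ and $w(t)\in\Gamma(t)$ a.e., and $f(e)=+\infty$ otherwise. Let $L$ be the range of the map $Tx=(X(0),Z,X(1))$ on arcs. Define $V$ as in Lemma 2.1, so that $V(0)=\alpha$.

*Step 1: a bound for $V$.* Let $\epsilon_1,\dots,\epsilon_{2n}$ be the coordinate vectors. By (H2), choose summable $g_i^\pm$ with $\tilde x''+rg_i^\pm\in F(\tilde X\pm r\epsilon_i,t)$ a.e. With $c_i^\pm=\max(\pm c_i,0)$, put

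$$g(t,c)=\sum_i\big(c_i^+g_i^+(t)+c_i^-g_i^-(t)\big),\qquad k=1+\sum_i\big(|g_i^+|+|g_i^-|\big).$$

The function $g(t,\cdot)$ is positively homogeneous and $k(t)$-Lipschitz. By convexity of $\Gamma(t)$, for almost every $t$,

$$\tilde Z(t)+(c,g(t,c))\in\Gamma(t)\qquad\text{whenever }\sum_i|c_i|\le r.\tag{6}$$

Put $\|e\|=|a|+\int_0^1(k|u|+|z|)\,dt+|b|$. Given $e$, consider the Cauchy problem

$$y''=g(t,Y+u)-z,\qquad Y(0)=-a,\qquad\text{where }Y=(y,y').$$

Its right side is summable at $Y=0$ and has a summable Lipschitz constant, so it has a solution on $[0,1]$. Since $|Y'|\le2k|Y|+k|u|+|z|$, Gronwall's inequality gives $|Y(1)+b|\le\exp(2\int_0^1k\,dt)\,\|e\|$.

The function $Y+u$ is essentially bounded. For small $s>0$, formula (6) with $c=s(Y+u)$ therefore shows that $T(\tilde x+sy)+se\in\operatorname{dom}f$. As $\varphi$ is Lipschitz near $\tilde X(1)$, there is a constant $\kappa$, independent of $e$, such that

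$$V(se)\le\varphi\big(\tilde X(1)+s(Y(1)+b)\big)\le\alpha+\kappa s\|e\|\qquad\text{for small }s>0.\tag{7}$$

*Step 2: the dual pair.* By (7), Lemma 2.1 applies, and its functional satisfies $|\ell(e)|\le\kappa\|e\|$. The duality between $L_1$ and $L_\infty$, for the measures $k\,dt$ and $dt$, gives

$$\ell(e)=\langle\lambda,b\rangle-\langle\nu,a\rangle-\int_0^1\langle(\xi,\eta,-\zeta),w\rangle\,dt,$$

where $\xi/k$, $\eta/k$ and $\zeta$ are essentially bounded. In particular $\xi$ and $\eta$ are summable. Define a dual pair by

$$\psi'=\xi,\qquad x^{*\prime}=\psi-\eta,\qquad(\psi(0),-x^*(0))=\nu,\qquad v^*=\eta,$$

and define $p,q$ as in Section 4. Subtracting the integrated identity (4) from $\ell(Tx)=0$ leaves

$$\langle\lambda-p(1),X(1)\rangle+\int_0^1\langle\zeta-x^*,x''\rangle\,dt=0$$

for every arc $x$. Since $X(1)$ and $x''$ can be prescribed independently, $\lambda=p(1)$ and $\zeta=x^*$ a.e.

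*Step 3: the conditions (a)–(d).* We have $f-\ell\ge\alpha=(f-\ell)(T\tilde x)$. Thus $T\tilde x$ minimizes

$$\langle p(0),a\rangle+\int_0^1\langle q,w\rangle\,dt+\big[\varphi(b)-\langle p(1),b\rangle\big]$$

on $\operatorname{dom}f$. Varying $a$ gives (c), and varying $b$ gives (d).

Suppose that $\langle q,\gamma_j\rangle<\langle q,\tilde Z\rangle$ on a set of positive measure for some $j$. Replace $\tilde Z$ by $\gamma_j$ on a subset of positive measure where $\gamma_j$ is bounded. This lowers the integral, which is impossible. By (H1), $\tilde Z(t)$ therefore minimizes $\langle q(t),\cdot\rangle$ on $\Gamma(t)$ for almost every $t$, which gives (a) and (b). The last assertion follows from Remark 4.1. □

**Example 5.1** Consider the semilinear problem of [5], in which $F(x,y)=A_0x+A_1y+BU$ with constant matrices and convex $U$. Let $\tilde x$ be optimal. Condition (H1) holds with constant functions. Condition (H2) holds with the selection $\tilde x''+A_0c^0+A_1c^1$, where $c=(c^0,c^1)$.

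For the pair given by Theorem 5.1, condition (a) forces $\psi'=A_0^*x^*$ and $v^*=A_1^*x^*$. Hence $v^*$ and $x^{*\prime}=\psi-v^*$ are absolutely continuous, so the pair is regular. For this problem, all conclusions of Theorem 4.1(ii) follow from the optimality of $\tilde x$ alone.

**Example 5.2** In general the pair in Theorem 5.1 cannot be chosen regular. Let $n=1$, $Q=\{(0,1)\}$, $\varphi(x,y)=|y|$ and $F(x,y,t)=\{\theta(t)y\}$, where $\theta=0$ on $[0,\frac12]$ and $\theta=1$ on $(\frac12,1]$. Conditions (H1) and (H2) hold, and $\alpha=\exp\frac12$.

If $J^*>-\infty$, then $\psi=0$ and $v^*=\theta x^*=-x^{*\prime}$ a.e. Continuity of $v^*$ forces $x^*(\frac12)=0$, and hence $x^*\equiv0$. The maximum of $J^*$ over regular pairs is therefore $0<\alpha$.

## 6. Conclusion

The duality theorem for second order convex DFIs amounts to comparing the two lines of (5). The first is the cost after a total derivative has been added, and the second is its termwise infimum. This comparison also produces the dual functional, so no discrete approximation is needed to find it. The existence of adjoint variables is a separate question. In discrete time it follows from nondegeneracy. In continuous time it can fail for convex data, and it holds under (H1) and (H2) once absolute continuity is required of the sum $v^*+x^{*\prime}$ rather than of each summand.

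## References

[1] R. Klötzler, On a general conception of duality in optimal control, in *Equadiff IV*, Lecture Notes in Math. **703**, Springer, Berlin, 1979, 189–196.

[2] V.F. Krotov, Sufficient conditions for the optimality of discrete control systems, *Dokl. Akad. Nauk SSSR*, **172** (1967), 18–21.

[3] V.F. Krotov, *Global Methods in Optimal Control Theory*, Marcel Dekker, New York, 1996.

[4] E.N. Mahmudov, *Approximation and Optimization of Discrete and Differential Inclusions*, Elsevier, Boston, 2011.

[5] E.N. Mahmudov, Infimal convolution and duality in convex optimal control problems with second order evolution differential inclusions, arXiv:1906.06872 (2019); *Evol. Equ. Control Theory*, **10** (2021), 37–59. Statement numbers refer to the arXiv text.

[6] E.N. Mahmudov, On the duality theory for problems with higher order differential inclusions, arXiv:1906.07721 (2019).

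[7] E.N. Mahmudov, Optimal control of differential inclusions with endpoint and state constraints and duality, arXiv:2009.07721 (2020).

[8] E.N. Mahmudov and M.J. Mardanov, On duality in optimal control problems with second-order differential inclusions and initial-point constraints, *Proc. Inst. Math. Mech.*, **46** (2020), 115–128.

[9] T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, arXiv:1309.2121 (2013).

[10] R.T. Rockafellar, Conjugate convex functions in optimal control and the calculus of variations, *J. Math. Anal. Appl.*, **32** (1970), 174–222.

[11] R.T. Rockafellar, Existence and duality theorems for convex problems of Bolza, *Trans. Amer. Math. Soc.*, **159** (1971), 1–40.

[12] R.T. Rockafellar, State constraints in convex control problems of Bolza, *SIAM J. Control*, **10** (1972), 691–715.

[13] R.T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.
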